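# A Short Proof of Asymptotic Normality for Language Model Augmented Semi-Supervised Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model predictions can sharpen regression estimates when few subjects carry an expert label. The LASS estimator of Ruan, Wang, Wei and Wang (2026) calibrates such predictions, and their main theorem gives its consistency, its asymptotic normality, and a three-term formula for its variance. We give a shorter proof. One inequality, valid on the whole parameter space, yields consistency, the rate, and the linear expansion. One orthogonality relation yields the variance, and one second-moment identity removes the error of the cross-fitted calibration. With cross-fitting, the proof needs nothing deeper than the classical law of large numbers and central limit theorem. We also correct the normalization in the printed statement and make explicit a convergence condition used in the original proof. Examples show that the statement fails without either point.

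## 1. Introduction

### 1.1. Motivation and our contributions

Biomedical studies often hold transcripts or clinical notes for many subjects but a confirmed diagnosis for few. A large language model (LLM) can predict the missing diagnoses, and the labeled subjects can be used to calibrate its predictions. Ruan, Wang, Wei and Wang (2026), hereafter RWWW, build their LASS estimator in this way. Their main result, RWWW Theorem 4.2, gives its limiting distribution and quantifies what the predictions contribute.

The original proof is long for two reasons. **First**, it proceeds in stages. It obtains consistency from a general theorem on estimating equations and then starts again with a second-order Taylor expansion. **Second**, it takes the calibrated prediction apart. This produces four nuisance errors, a further error for the labeling fraction, and three variance matrices that must be optimized and recombined. We avoid both as follows.

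1. *Consistency and linearization from one inequality.* We apply a law of large numbers to difference quotients of the estimating function. The resulting bound is proportional to the distance from the target and holds on the whole parameter space (Appendix A.2). No preliminary consistency proof, second derivative, convexity, or general theorem on estimating equations is needed.

2. *The variance from one orthogonality relation.* The calibrated prediction is a conditional least-squares projection. Kept whole, it gives the three-term variance formula by Pythagoras' theorem (Appendix A.1).

3. *The nuisance error from one identity.* Imputation errors within a fold are exchangeable, which controls their contribution without expanding them (Appendix A.3). The same argument allows the functions that involve no labels to be fitted on the entire sample.

### 1.2. Related literature

*Semi-supervised and prediction-powered inference.* LASS solves an augmented inverse-probability-weighted equation, and the projection view of such equations is due to Robins, Rotnitzky and Zhao (1994). Splitting the score into an imputed average and a labeled correction is standard in prediction-powered inference (Angelopoulos et al., 2023). Chakrabortty and Cai (2018) treat linear regression with fitted imputations, and van der Laan and van der Laan (2026) treat calibrated estimation of a mean.

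Apart from RWWW, two works are closest to ours. Ji, Lei and Zrnic (2025) study cross-fitted recalibration for convex losses, and also use an augmentation that does not depend on the parameter. Lee and Kim (2026) prove consistency and then a linear expansion for fixed predictors, and handle cross-fitted means by a conditional Chebyshev bound. Neither covers the present theorem, whose link function is not assumed monotone and whose imputation is fitted. Our exchangeability argument is a variant of the usual cross-fitting bound (Chernozhukov et al., 2018). It is close in spirit to the randomization argument of Lu et al. (2025), who also work with in-sample error.

*Estimating equations.* The textbook route proves consistency first. It then linearizes, using either a Donsker theorem or domination of derivatives (van der Vaart, 1998, Theorems 5.9, 5.21 and 5.41). We merge these stages, using classical ingredients. Linear lower bounds on the population equation appear in Huber (1967), and remainders normalized by the distance to the target in Pollard (1985). Viewing differentiability as continuity of a difference quotient is Carathéodory's idea. The finite-net argument is the usual proof of the uniform law of Jennrich (1969).

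## 2. Problem setup

Let $M=N+n$, and let $(X_i,Y_i^*,Y_i)$, $1\le i\le M$, be independent copies of $(X,Y^*,Y)\sim P$. Here $X\in\mathbb R^p$ is the covariate of interest and $Y$ is the outcome. The variable $Y^*$ is the LLM prediction, computed from $X$ and the subject's auxiliary data. Only the $n$ subjects with $i>N$ are labeled.

For a known function $g$, the target $\beta^*$ solves
$$
\mathbb E\big[X\{Y-g(X^\top\beta)\}\big]=0. \tag{1}
$$

We write $\mathbb P_{\rm all}$ for the average over all subjects and $\mathbb P_{\rm lab}$ for the average over labeled subjects. The mean $Pu$ and the norm $\|u\|_{L_2}$ integrate over a fresh observation, with any fitted function held fixed.

## 3. Method

We recall the LASS estimator. Put
$$
m(X)=\mathbb E[Y\mid X],\qquad m^*(X)=\mathbb E[Y^*\mid X],\qquad
\omega^*(X)=\frac{\operatorname{Cov}(Y^*,Y\mid X)}{\operatorname{Var}(Y^*\mid X)},
$$
with $0/0=0$ throughout. The calibrated prediction is
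$$
f=m(X)+\omega^*(X)\{Y^*-m^*(X)\}.
$$
Substituting estimates $\hat m,\hat m^*,\hat\omega^*$ gives an imputation $\hat f_i$ for subject $i$. The pseudo-labels are
$$
\widetilde Y_i=\begin{cases}\hat f_i, & i\le N,\\ Y_i+\frac Nn(Y_i-\hat f_i), & i>N.\end{cases}
$$
The estimator $\hat\beta$ takes values in the parameter space $\mathcal B$ and satisfies
$$
\mathbb P_{\rm all}\,X\{\widetilde Y-g(X^\top\hat\beta)\}=o_p(M^{-1/2}). \tag{2}
$$
This includes the exact root used by RWWW.

## 4. Theoretical investigation

RWWW state some hypotheses in their main text, some in their appendix, and some by reference to Chapter 5 of van der Vaart (1998). We list the ones we use, and Appendix B derives them from theirs. Write
$$
h_\beta(x)=x\{g(x^\top\beta)-g(x^\top\beta^*)\}.
$$

**Assumption 4.1 (Regularity conditions).**

1. **Sample sizes.** $n/M\to\pi\in(0,1]$ as $M\to\infty$.
2. **Moments.** $Y$, $Y^*$, $XY$ and $Xg(X^\top\beta^*)$ are square integrable.
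3. **Identification.** $\mathcal B$ is compact, and $\beta^*$ is the only solution of (1) in $\mathcal B$.
4. **Smoothness.** For each $x$, the map $\beta\mapsto g(x^\top\beta)$ is continuous on $\mathcal B$ and differentiable at $\beta^*$. The matrix $H(X)=g'(X^\top\beta^*)XX^\top$ is integrable, and $A=\mathbb E H(X)$ is nonsingular. For some integrable $L$,
$$
\|h_\beta(x)\|\le L(x)\|\beta-\beta^*\|\qquad(\beta\in\mathcal B).
$$

**Assumption 4.2 (Fitted imputation).** One of the following holds.

1. **Donsker case.** A single fit $\hat f$ is used, and $\|X(\hat f-f)\|_{L_2}\xrightarrow{p}0$. A fixed Donsker class contains $Xf$ and, with probability tending to one, $X\hat f$.
2. **Cross-fitting.** The subjects are split, independently of the data, into a fixed number of folds of prescribed sizes. The split is either uniformly random or divides the labeled and the unlabeled samples each as evenly as possible. Each fold uses one imputation function, fitted outside that fold, and $\mathbb P_{\rm all}\|X(\hat f-f)\|^2\xrightarrow{p}0$.

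**Theorem 4.3 (Consistency and asymptotic normality; RWWW Theorem 4.2).** *Under Assumptions 4.1 and 4.2, $\hat\beta\xrightarrow{p}\beta^*$ and*
$$
\sqrt{N+n}\,(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,A^{-1}BA^{-1}),
$$
*where*
$$
\begin{aligned}
B={}&\frac1\pi\,\mathbb E\big[\{Y-g(X^\top\beta^*)\}^2XX^\top\big]\\
&-\Big(\frac1\pi-1\Big)\mathbb E\big[\{m(X)-g(X^\top\beta^*)\}^2XX^\top\big]\\
&-\Big(\frac1\pi-1\Big)\mathbb E\Big[\frac{\operatorname{Cov}^2(Y^*,Y\mid X)}{\operatorname{Var}(Y^*\mid X)}XX^\top\Big].
\end{aligned}
$$

The first term of $B$ corresponds to using the labeled data alone. The two gains come from the squared conditional mean and the conditional variance of a single variable, $f-g(X^\top\beta^*)$.

**Normalization.** RWWW print $\sqrt n$ in the statement of their theorem but derive $\sqrt{N+n}$ in their Appendix C.2. The latter is correct. Take $X=1$, $g(t)=t$, $Y^*$ independent of $Y$, and $\hat f=f$. Then $\hat\beta$ is the labeled mean, with variance $\operatorname{Var}(Y)/n$, while $A=1$ and $B=\operatorname{Var}(Y)/\pi$. In general, the limiting covariance on the $\sqrt n$ scale is $\pi A^{-1}BA^{-1}$.

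## 5. Discussion

The proof uses two features of LASS: the imputation enters the estimating equation through a term free of $\beta$, and its limit is a conditional projection. The argument therefore applies equally to a projection on several LLM predictions, with $\operatorname{Var}(f\mid X)$ replacing the ratio in the last term of $B$. RWWW also give an extension to misaligned covariates (their Theorem 4.4). It involves a separate region-selection step and is not treated here.

## A. Proof of Theorem 4.3

Define
$$
a=X\{f-g(X^\top\beta^*)\},\qquad b=X(Y-f),\qquad \delta_i=X_i(\hat f_i-f_i).
$$
The definition of the pseudo-labels gives $\mathbb P_{\rm all}X\widetilde Y=\mathbb P_{\rm all}X\hat f+\mathbb P_{\rm lab}X(Y-\hat f)$. Hence (2) reads
$$
\mathbb P_{\rm all}h_{\hat\beta}=\mathbb P_{\rm all}a+\mathbb P_{\rm lab}b+(\mathbb P_{\rm all}-\mathbb P_{\rm lab})\delta+o_p(M^{-1/2}). \tag{3}
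$$
We find the limit of the right side and then invert the left side. The following lemma is proved in Appendix A.3.

**Lemma A.1.** $(\mathbb P_{\rm all}-\mathbb P_{\rm lab})\delta=o_p(M^{-1/2})$.

### A.1. The score and its variance

Given $X$, the variable $f$ is the least-squares projection of $Y$ on the span of $1$ and $Y^*$. Thus
$$
\mathbb E[Y-f\mid X]=0,\qquad \mathbb E[(Y-f)f\mid X]=0,\qquad \mathbb E[f^2\mid X]\le\mathbb E[Y^2\mid X].
$$
It follows that $a$ and $b$ are square integrable, $\mathbb Eb=0$, and $\mathbb E\,ab^\top=0$. Equation (1) says $\mathbb E(a+b)=0$, so $\mathbb Ea=0$ too. Put $\Sigma_a=\mathbb E\,aa^\top$ and $\Sigma_b=\mathbb E\,bb^\top$.

By the central limit theorem in each of the two independent samples,
$$
M^{-1/2}\sum_{i\le N}a_i,\qquad M^{-1/2}\sum_{i>N}a_i,\qquad M^{-1/2}\sum_{i>N}b_i
$$
converge jointly to independent centered Gaussian vectors with covariances $(1-\pi)\Sigma_a$, $\pi\Sigma_a$ and $\pi\Sigma_b$. (If $\pi=1$, the first tends to zero in $L_2$.) Equation (3) and Lemma A.1 give
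$$
\sqrt M\,\mathbb P_{\rm all}h_{\hat\beta}\xrightarrow{d}\mathcal N(0,\Sigma_a+\Sigma_b/\pi). \tag{4}
$$

By orthogonality,
$$
\Sigma_a+\frac1\pi\Sigma_b=\frac1\pi\,\mathbb E(a+b)(a+b)^\top-\Big(\frac1\pi-1\Big)\Sigma_a .
$$
This equals $B$, because $a+b=X\{Y-g(X^\top\beta^*)\}$ and
$$
\mathbb E\big[\{f-g(X^\top\beta^*)\}^2\mid X\big]=\{m(X)-g(X^\top\beta^*)\}^2+\frac{\operatorname{Cov}^2(Y^*,Y\mid X)}{\operatorname{Var}(Y^*\mid X)}.
$$

### A.2. Consistency and asymptotic normality

Set $\rho_{\beta^*}=0$ and, for $\beta\ne\beta^*$,
$$
\rho_\beta(x)=\frac{h_\beta(x)-H(x)(\beta-\beta^*)}{\|\beta-\beta^*\|}.
$$
Differentiability at $\beta^*$ makes $\beta\mapsto\rho_\beta(x)$ continuous there, and hence on all of $\mathcal B$. It is dominated by the integrable function $L+\|H\|$. By dominated convergence, $\beta\mapsto Ph_\beta$ is continuous and
$$
Ph_\beta=A(\beta-\beta^*)+o(\|\beta-\beta^*\|). \tag{5}
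$$

The ratio $\|Ph_\beta\|/\|\beta-\beta^*\|$ is bounded below on $\mathcal B\setminus\{\beta^*\}$ by some $\kappa>0$. In a small open ball around $\beta^*$, this follows from (5) and the nonsingularity of $A$. On the compact remainder of $\mathcal B$, the ratio is continuous, and it is positive because $-Ph_\beta$ is the left side of (1).

Next let $\Delta_t(x)=\sup\|\rho_\beta(x)-\rho_{\beta'}(x)\|$, over $\beta,\beta'\in\mathcal B$ with $\|\beta-\beta'\|<t$. Uniform continuity and dominated convergence give $P\Delta_t\to0$ as $t\downarrow0$. Cover $\mathcal B$ by finitely many open balls of radius $t$ with centers $\beta_j\in\mathcal B$. By the law of large numbers,
$$
\sup_{\beta\in\mathcal B}\|(\mathbb P_{\rm all}-P)\rho_\beta\|
\le\max_j\|(\mathbb P_{\rm all}-P)\rho_{\beta_j}\|+(\mathbb P_{\rm all}+P)\Delta_t\xrightarrow{p}2P\Delta_t .
$$
Since $t$ is arbitrary,
$$
e_M:=\|\mathbb P_{\rm all}H-A\|+\sup_{\beta\in\mathcal B}\|(\mathbb P_{\rm all}-P)\rho_\beta\|\xrightarrow{p}0 .
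$$
The definition of $\rho_\beta$ now gives the key inequality:
$$
\|\mathbb P_{\rm all}h_\beta-Ph_\beta\|\le e_M\|\beta-\beta^*\|\qquad\text{for every }\beta\in\mathcal B. \tag{6}
$$

Because (6) holds everywhere, we may evaluate it at $\hat\beta$. With (4), this gives
$$
(\kappa-e_M)\|\hat\beta-\beta^*\|\le\|\mathbb P_{\rm all}h_{\hat\beta}\|=O_p(M^{-1/2}).
$$
So $\hat\beta-\beta^*=O_p(M^{-1/2})$, and in particular $\hat\beta$ is consistent. Then (5) and (6) give
$$
\mathbb P_{\rm all}h_{\hat\beta}=A(\hat\beta-\beta^*)+o_p(M^{-1/2}),
$$
and the theorem follows from (4), since $A$ is symmetric and nonsingular. $\square$

### A.3. Proof of Lemma A.1

*Cross-fitting.* Put $w_i=1-(M/n)\mathbf 1\{i>N\}$, so that $M(\mathbb P_{\rm all}-\mathbb P_{\rm lab})\delta=\sum_iw_i\delta_i$. It suffices to show $\sum_{i\in I}w_i\delta_i=o_p(\sqrt M)$ for one nonempty fold $I$. All sums below run over $I$.

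If $I$ contains $n_I$ labeled subjects, then $\sum w_i=-(M/n)(n_I-|I|n/M)$. The last factor is a centered hypergeometric variable for a uniformly random split, and has absolute value at most $1$ for an even split. In either case,
$$
\sum w_i^2\le(M/n)^2|I|,\qquad \mathbb E\Big(\sum w_i\Big)^2\le(M/n)^2|I|. \tag{7}
$$

Fix $\varepsilon>0$ and let $\bar\delta_i=\delta_i\mathbf 1\{\sum\|\delta_j\|^2\le\varepsilon M\}$. By assumption, $\bar\delta_i=\delta_i$ for all $i\in I$ with probability tending to one.

Condition on the folds. The $\delta_i$, $i\in I$, are the values at i.i.d. points $(X_i,Y_i^*)$ of one function fitted without those points. They are therefore exchangeable, and so are the $\bar\delta_i$. Let $v$ be the common conditional mean of $\|\bar\delta_i\|^2$, and let $s$ be that of $\bar\delta_i^\top\bar\delta_j$ for $i\ne j$ (with $s=0$ if $|I|=1$). Then $|s|\le v\le\varepsilon M/|I|$, and
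$$
\mathbb E\Big[\big\|\sum w_i\bar\delta_i\big\|^2\,\Big|\,\text{folds}\Big]=(v-s)\sum w_i^2+s\Big(\sum w_i\Big)^2 .
$$
By (7), the mean of this expression is at most $3(M/n)^2\varepsilon M$. For each $t>0$, Markov's inequality gives
$$
\limsup_{M\to\infty}\ \Pr\Big(\big\|\sum w_i\delta_i\big\|>t\sqrt M\Big)\le\frac{3\varepsilon}{\pi^2t^2}.
$$
Let $\varepsilon\downarrow0$.

*Donsker case.* A Donsker class $\mathcal F$ is asymptotically equicontinuous (van der Vaart and Wellner, 1996, Section 2.1.2). That is, if $\mathbb P_k$ averages $k$ i.i.d. observations and $t_k\to0$, then
$$
\sup\big\{\sqrt k\,\|(\mathbb P_k-P)(u-u')\|:\ u,u'\in\mathcal F,\ \|u-u'\|_{L_2}\le t_k\big\}\to0
$$
in outer probability. Apply this to the full sample and to the labeled sample, with $u=X\hat f$ and $u'=Xf$. Both $(\mathbb P_{\rm all}-P)\delta$ and $(\mathbb P_{\rm lab}-P)\delta$ are $o_p(M^{-1/2})$, and so is their difference. $\square$

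**Remark A.2.** In the cross-fitting case, exchangeability survives if the fit also depends symmetrically on the pairs $(X_i,Y_i^*)$ in the fold. The theorem therefore still holds when $m^*$ and $\operatorname{Var}(Y^*\mid X)$ are fitted on all subjects, as in RWWW Algorithm 1, by a method that ignores the order of the subjects.

## B. Comparison with the original assumptions

This appendix checks that no generality has been lost. It is not used in the proof.

### B.1. Regularity conditions

Our sample-size condition is RWWW Assumption 4.1.1. Their fourth moments and bounded predictions make $Y$, $Y^*$ and $XY$ square integrable. Square integrability of $Xg(X^\top\beta^*)$, and the existence and nonsingularity of $A$, are needed for their variance formula to be defined. Compactness, smoothness and uniqueness follow from RWWW Assumptions C.1 and C.2.

It remains to check the bound on $h_\beta$, which is the difference of their scores at $\beta^*$ and $\beta$. Within some distance $r>0$ of $\beta^*$, the bound follows from either standard set of conditions in van der Vaart (1998). Theorem 5.21 there assumes a square-integrable local Lipschitz constant. Theorem 5.41 assumes an integrable first derivative and locally dominated second derivatives. At distance at least $r$, the integrable envelope $F$ used in RWWW Appendix C.1 gives
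$$
\|h_\beta\|\le2F\le(2F/r)\|\beta-\beta^*\|.
$$

### B.2. Nuisance conditions

Our two cases are the two cases of RWWW Assumption C.3. Let $f_\eta$ be the imputation built from a triple $\eta$ of nuisance functions. The score of an unlabeled subject is $X\{f_\eta-g(X^\top\beta)\}$, so conditions on its dependence on $\eta$ are conditions on $Xf_\eta$. We read the Donsker condition in the usual way, with a class that does not change with $M$. Their cross-fitting proof takes labeling to be independent of the folds, which for fixed $n$ and $N$ is the uniformly random split.

RWWW Assumption 4.1.4 requires $L_2$ consistency of $\hat m$, $\hat m^*$ and $\hat\omega^*$. We relate this to the convergence in our Assumption 4.2.

*Donsker case.* Here our convergence condition is automatic. Sums and products preserve convergence in measure, so $X\hat f\to Xf$ in $P$-measure, in probability. It suffices to show that, within a Donsker class, convergence in measure to $Xf$ implies convergence in $L_2$.

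Let $u_j\to0$ in measure be the corresponding differences. A Donsker class is totally bounded in the standard-deviation semimetric (van der Vaart and Wellner, 1996, Section 2.1.2). Every subsequence thus has a further subsequence along which $u_j-Pu_j\to u$ in $L_2$, with $Pu=0$. The constants $Pu_j$ then converge in measure to $-u$. Hence $u$ is constant, so $u=0$, and $u_j\to0$ in $L_2$ along that subsequence. This proves the claim.

*Cross-fitting.* The convergence $\mathbb P_{\rm all}\|X(\hat f-f)\|^2\xrightarrow{p}0$ is what RWWW use, term by term, to bound the conditional variances in the proof of their Lemma C.4. It follows from their Assumption 4.1.4 and the standard condition that the score be mean-square continuous in the nuisance parameter (van der Vaart, 1998, Theorem 5.31). Together these give $\|X(\hat f-f)\|_{L_2}\xrightarrow{p}0$ for each fold's fit. Markov's inequality, conditional on the folds and the training data, then gives the sample version.

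Some such condition must be counted among the standard conditions that RWWW invoke, as the next example shows.

**Example B.1 (Unweighted consistency alone does not suffice).** Let $N=n$, $g(t)=t$ and $\mathcal B=[-1,1]$. Let $X$ be standard normal and let $Y,Y^*$ be uniform random signs, all independent. Then $\beta^*=0$, $m=m^*=\omega^*=0$, $A=1$ and $B=2$.

Choose $t_M$ with $\Pr(|X|>t_M)=M^{-1/2}$, and set
$$
\hat m^*=\hat\omega^*=0,\qquad \hat m(x)=M^{1/4}\,\mathbf 1\{|x|>t_M\}/x .
$$
These fits are nonrandom, so they are trivially cross-fitted. They are consistent, since $\|\hat m\|_{L_2}\le1/t_M\to0$. However, $\delta_i=M^{1/4}\mathbf 1\{|X_i|>t_M\}$ has variance tending to $1$ and is uncorrelated with $X_iY_i$. The root of the estimating equation satisfies
$$
(\mathbb P_{\rm all}X^2)\sqrt M\,\hat\beta=M^{-1/2}\Big\{\sum_{i\le N}\delta_i+\sum_{i>N}(2X_iY_i-\delta_i)\Big\}.
$$
The means of the $\delta_i$ cancel, and $|\delta_i|/\sqrt M\le M^{-1/4}$. Lindeberg's theorem gives $\sqrt M\,\hat\beta\xrightarrow{d}\mathcal N(0,3)$, whereas $A^{-1}BA^{-1}=2$.
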